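# Learning to Filter, One Trajectory at a Time: A Short Proof of the Forward Training Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive State Inference Machines learn a filter by solving one regression problem per time step. Their finite-sample guarantee, due to Sun, Venkatraman, Boots and Bagnell, rests on symmetrization, a contraction inequality, concentration of a supremum, and a union bound over time. We prove it with one inequality about a single example and one supermartingale that runs through the training set. The proof quotes no result from learning theory, applies directly to vector-valued predictive states, and removes the horizon from the confidence term. We also include proofs of the two infinite-sample guarantees.

## 1. Introduction

A filter for a partially observed dynamical system summarizes past observations in a state, which it updates as each new observation arrives. If the state is a prediction of future observations, the update can be learned by regression, because the training trajectories contain the targets. Sun et al. (2016) developed this idea into the *Predictive State Inference Machine* (PSIM). For PSIM with Forward Training they proved consistency in the realizable case, a formula for the error in the agnostic case, and an agnostic finite-sample bound. The last of these, their Theorem 4.3, carries nearly all of the analysis and is our main subject.

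Its published proof is brief because it quotes two substantial results. The Rademacher generalization theorem passes from the data to a class of losses, using a ghost sample and McDiarmid's inequality. The contraction inequality then passes from losses to predictors. Written out in full, this route goes through the sample twice, once for concentration and once for contraction, and then combines $T$ separate failure events.

We go from the data to the predictors directly. Inside a supremum, the centered loss on one example can be replaced by a randomly signed prediction. To see this, we compare every hypothesis with one suitably chosen hypothesis that does not depend on the example. Making the replacement one trajectory at a time gives a supermartingale, and its tail bound is the theorem.

This has three benefits: (1) symmetrization, the complexity of the loss class, the separate contraction induction and the union bound all disappear; (2) the remaining argument fits on about a page (Appendix C), including the moment and tail estimates it uses; (3) the confidence term improves from $\sqrt{2T\ln(T/\delta)/M}$ to $\sqrt{2\ln(1/\delta)/M}$.

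## 2. Related Work

Predictive states go back to Littman et al. (2001), and we use the formulation of Hefny et al. (2015). Forward Training is due to Ross and Bagnell (2010). Langford et al. (2009) proved consistency of a sequentially trained filter by induction on time, as did Sun et al. (2016). Our Appendices A and B condense the arguments of Sun et al. and contain no new idea.

For finite samples, the simplest complete proof we know of is the one outlined above. It combines the Rademacher bound (Bartlett and Mendelson, 2002; Mohri et al., 2012) with contraction (Ledoux and Talagrand, 1991). Recent expositions also keep symmetrization and contraction separate (Jiao et al., 2026). Predictive states are vectors, so the scalar contraction inequality cited by Sun et al. has to be replaced by the vector inequality of Maurer (2016) or Cortes et al. (2016).

We borrow several ideas. Bounding a supremum from below by two hypotheses and applying Khintchine's inequality is the local step of Maurer's proof, which extends that of Meir and Zhang (2003). The fourth-moment proof of Khintchine's inequality is classical (Littlewood, 1930). Our potential, with observed losses in the past and random signs in the future, has the form of the random-playout relaxations of Rakhlin et al. (2012). Rakhlin and Sridharan (2015) relate online prediction to martingale tail bounds, using sequential symmetrization. Our final tail estimate is that of Hoeffding (1963) and Azuma (1967).

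The step we have not seen elsewhere is the choice of reference hypothesis in Lemma 4.4. It lets the two-hypothesis estimate act on the centered loss itself, so nothing has to be symmetrized first.

## 3. Preliminaries

### 3.1. Predictive States

A trajectory $\tau=(x_1,x_2,\dots)$ is drawn from a distribution $\mathcal D_\tau$. Write $h_t=(x_1,\dots,x_t)$ for its history and $f_t=(x_t,\dots,x_{t+k-1})$ for a window of its future. Given square-integrable features $\phi(f_t)\in\mathbb R^p$, the predictive state is
$$m_t=\mathbb E[\phi(f_t)\mid h_{t-1}].$$

A hypothesis $F\in\mathcal F$ maps a state and an observation to a new state. An initial state $\hat m_1$ and hypotheses $F_1,\dots,F_T$ define a filter, with inputs $z_t$ and regression targets $y_t$:
$$z_t=(\hat m_t,x_t),\qquad \hat m_{t+1}=F_t(z_t),\qquad y_t=\phi(f_{t+1}).$$

The loss on an example $Z=(z,y)$ is $\ell(F,Z)=\|F(z)-y\|^2$, with the Euclidean norm. Let $\omega_t$ be the law of $(z_t,y_t)$ on a fresh trajectory, and set
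$$L_t(F)=\mathbb E_{Z\sim\omega_t}\,\ell(F,Z).$$
Both are determined by $\hat m_1,F_1,\dots,F_{t-1}$. The *filtering error* is $\frac1T\sum_t L_t(F_t)$. As in the proof of Sun et al., a comparator $F_t^*$ is scored by $L_t(F_t^*)$, that is, on the states produced by the learned filter. We make the customary assumption that suprema and selected hypotheses are measurable.

### 3.2. Forward Training

Forward Training chooses $F_1,\dots,F_T$ in order. With *infinitely many trajectories*, it starts from $\hat m_1=m_1$, and each $F_t$ minimizes $L_t$ over $\mathcal F$.

With *$M=nT$ independent trajectories*, we work in the setting of Appendix C of Sun et al. The data are split into blocks $S_1,\dots,S_T$ of size $n$. Running $F_1,\dots,F_{t-1}$ on $S_t$ gives $n$ examples, and $F_t$ minimizes their total loss. Their proof takes these examples to be i.i.d. from $\omega_t$ given the earlier stages. Accordingly, $\hat m_1$ is arbitrary but independent of the blocks.

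In this setting predictions and targets are bounded. Put
$$\nu=2\sup_{F,z,y}\|F(z)-y\|,\qquad B=\sup_{F,Z}\ell(F,Z)=\nu^2/4 .$$
Sun et al. normalize the loss so that $B\le1$. Factoring the difference of squares gives
$$\ell(G,Z)-\ell(F,Z)=\langle G(z)-F(z),\,G(z)+F(z)-2y\rangle\le\nu\,\|F(z)-G(z)\|. \tag{1}$$

The Rademacher complexity at step $t$ and its average over time are
$$\mathcal R_t(\mathcal F)=\frac1n\,\mathbb E\sup_{F\in\mathcal F}\sum_{j=1}^n\langle\sigma_j,F(z^j)\rangle,\qquad \bar{\mathcal R}(\mathcal F)=\frac1T\sum_{t=1}^T\mathcal R_t(\mathcal F).$$
Here the inputs $z^j$ are drawn from $\omega_t$, the $\sigma_j$ are uniform on $\{-1,1\}^p$, and all are independent. Sun et al. do not spell out a definition for vector-valued classes. This is the standard one (Maurer, 2016), and for $p=1$ it agrees with the textbook they cite.

Appendix D shows why these conventions on scale, initialization and signs are needed for the original bound.

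## 4. Guarantees for Forward Training

### 4.1. Infinitely Many Trajectories

The problem is *realizable* if for each $t$ some $F_t^*\in\mathcal F$ satisfies $F_t^*(m_t,x_t)=m_{t+1}$ almost surely. Our theorem numbers match those of Sun et al., and the proofs are in the appendices.

**Theorem 4.1** (Sun et al., 2016). *In the realizable case, Forward Training with infinitely many trajectories gives $\hat m_t=m_t$ almost surely for $1\le t\le T+1$.*

Without realizability, the error is governed by the best regression errors $\epsilon_t=\min_{F\in\mathcal F}L_t(F)$.

**Theorem 4.2** (Sun et al., 2016). *With infinitely many trajectories, the filtering error equals $\frac1T\sum_t\epsilon_t$, and so is at most $\max_t\epsilon_t$.*

### 4.2. Finitely Many Trajectories

We now state the main result.

**Theorem 4.3.** *Let $\delta\in(0,1)$ and $F_1^*,\dots,F_T^*\in\mathcal F$, where $F_t^*$ may depend on $\hat m_1,S_1,\dots,S_{t-1}$. With probability at least $1-\delta$, Forward Training on $M$ trajectories satisfies*
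$$\frac1T\sum_{t=1}^T L_t(F_t)\le\frac1T\sum_{t=1}^T L_t(F_t^*)+2\sqrt3\,\nu\,\bar{\mathcal R}(\mathcal F)+B\sqrt{\frac{2\ln(1/\delta)}{M}} . \tag{2}$$

Since $\bar{\mathcal R}(\mathcal F)\ge0$ and $2\sqrt3<4$, for $B\le1$ this implies the bound of Sun et al.:
$$\frac1T\sum_{t=1}^T L_t(F_t)\le\frac1T\sum_{t=1}^T L_t(F_t^*)+4\nu\,\bar{\mathcal R}(\mathcal F)+2\sqrt{\frac{T\ln(T/\delta)}{2M}} . \tag{3}$$
The horizon still enters (2) through $\bar{\mathcal R}(\mathcal F)$, which is computed at sample size $M/T$. Choosing $F_t^*$ within $\eta$ of $\inf_F L_t(F)$ and letting $\eta\downarrow0$ shows that (2) also holds for all comparators simultaneously.

The proof depends on one fact about a single example.

**Lemma 4.4.** *Let $Z=(z,y)$ be a random example and $L(F)=\mathbb E\,\ell(F,Z)$. Let $\sigma$ be uniform on $\{-1,1\}^p$ and independent of $Z$, and put $c=2\sqrt3\,\nu$. For every bounded $a:\mathcal F\to\mathbb R$,*
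$$\mathbb E\sup_F\big[a(F)+L(F)-\ell(F,Z)\big]\le\mathbb E\sup_F\big[a(F)+c\langle\sigma,F(z)\rangle\big].$$

The function $a$ will hold the contribution of all the other examples. The difficulty is that the maximizer on the left depends on $Z$, so its centered loss need not have mean zero. We compare it with a maximizer $G$ of $a+2L$. This $G$ does not depend on $Z$, so its centered loss does have mean zero. The random signs pay for the distance between the two predictions.

## 5. Conclusion

The finite-sample guarantee for PSIM with Forward Training follows from a comparison with one reference hypothesis, repeated once per training trajectory. The argument uses the squared loss only through (1) and $0\le\ell\le B$. It therefore holds for any loss in $[0,B]$ that is $\nu$-Lipschitz in the prediction.

## A. Proof of Theorem 4.1

We have $\hat m_1=m_1$. Suppose $\hat m_t=m_t$ almost surely, so that $F_t^*(z_t)=m_{t+1}$. The state $\hat m_{t+1}=F_t(z_t)$ is a function of $h_t$, and it is square-integrable because $L_t(F_t)\le L_t(F_t^*)<\infty$. The residual $y_t-m_{t+1}$ is orthogonal to all such functions, so
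$$\mathbb E\|\hat m_{t+1}-m_{t+1}\|^2=L_t(F_t)-L_t(F_t^*)\le0 .$$
The theorem follows by induction. ∎

## B. Proof of Theorem 4.2

The choice of $F_t$ gives $L_t(F_t)=\epsilon_t$. Average over $t$. ∎

## C. Proof of Theorem 4.3

**Proof of Lemma 4.4.** Put $\Phi(z)=\mathbb E_\sigma\sup_H[a(H)+c\langle\sigma,H(z)\rangle]$, so that the right side of the lemma is $\mathbb E\,\Phi(z)$. We first check that for all $F,G,z$,
$$\tfrac12\big[a(F)+a(G)\big]+\nu\|F(z)-G(z)\|\le\Phi(z). \tag{4}$$
Let $b=a(F)-a(G)$, $v=c(F(z)-G(z))$ and $X=b+\langle\sigma,v\rangle$. Keeping only $F$ and $G$ in the supremum, and using $\max(\alpha,\beta)=\frac12(\alpha+\beta+|\alpha-\beta|)$, gives
$$\Phi(z)\ge\tfrac12\big[a(F)+a(G)\big]+\tfrac12\mathbb E|X|.$$
By expansion, $\mathbb EX^2=b^2+\|v\|^2$ and $\mathbb EX^4\le b^4+6b^2\|v\|^2+3\|v\|^4\le3(\mathbb EX^2)^2$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ then yields $\mathbb E|X|\ge\|v\|/\sqrt3$, which proves (4).

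Now fix $\eta>0$ and choose $G$ with $a(G)+2L(G)\ge\sup_F[a(F)+2L(F)]-2\eta$. For every $F$ and $Z$,
$$
\begin{aligned}
a(F)+L(F)-\ell(F,Z)
&=\tfrac12a(F)+\tfrac12\big[a(F)+2L(F)\big]-\ell(F,Z)\\
&\le\tfrac12\big[a(F)+a(G)\big]+L(G)-\ell(F,Z)+\eta\\
&\le\Phi(z)+L(G)-\ell(G,Z)+\eta ,
\end{aligned}
$$
where the last step uses (1) and (4). The last line does not involve $F$, and $L(G)-\ell(G,Z)$ has mean zero. Take the supremum over $F$, take expectations, and let $\eta\downarrow0$. ∎

**Proof of Theorem 4.3.** Assume $B>0$, since otherwise every loss vanishes. Condition on $\hat m_1$ and reveal the trajectories one at a time, in the order of the blocks. Write $\mathbb E_{t,i}$ for expectation given $S_1,\dots,S_{t-1}$ and the first $i$ trajectories of $S_t$.

When block $t$ begins, $L_t$ and $F_t^*$ are determined, and the block's examples $Z_j=(z^j,y^j)$ are i.i.d. from $\omega_t$. Take independent sign vectors $\sigma_j$, which are never revealed, and define
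$$\xi_j(F)=\big[L_t(F)-\ell(F,Z_j)\big]-\big[L_t(F_t^*)-\ell(F_t^*,Z_j)\big],\qquad \rho_j(F)=c\langle\sigma_j,F(z^j)\rangle,$$
$$V_{t,i}=\mathbb E_{t,i}\sup_F\Big[\sum_{j\le i}\xi_j(F)+\sum_{j>i}\rho_j(F)\Big],\qquad 0\le i\le n .$$

By definition $V_{t,0}=cn\mathcal R_t(\mathcal F)$. Since $F_t$ minimizes the loss on the block,
$$V_{t,n}\ge\sum_{j=1}^n\xi_j(F_t)\ge n\big[L_t(F_t)-L_t(F_t^*)\big].$$
Hence the sum $W$ of the $M$ increments $\Delta_{t,i}=V_{t,i}-V_{t,i-1}$ satisfies
$$\frac WM\ge\frac1T\sum_{t=1}^T\big[L_t(F_t)-L_t(F_t^*)\big]-c\,\bar{\mathcal R}(\mathcal F). \tag{5}$$

Given the past, each increment has two properties.

*Its mean is at most zero.* Fix $(Z_j,\sigma_j)$ for $j\ne i$ and apply Lemma 4.4 with $a=\sum_{j<i}\xi_j+\sum_{j>i}\rho_j$. The second bracket in $\xi_i$ does not depend on $F$ and has mean zero, so the lemma gives $\mathbb E\sup_F[a+\xi_i]\le\mathbb E\sup_F[a+\rho_i]$. Averaging over the variables with $j>i$ yields $\mathbb E_{t,i-1}V_{t,i}\le V_{t,i-1}$.

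*It lies in an interval of length $2B$.* Changing $Z_i$ moves every $\xi_i(F)$ by at most $2B$ and does not affect the law of the later examples in the block. It therefore moves $V_{t,i}$ by at most $2B$.

We finish with the Azuma–Hoeffding computation. The function $\psi(\lambda)=\ln\mathbb E_{t,i-1}e^{\lambda\Delta_{t,i}}$ has $\psi(0)=0$ and $\psi'(0)\le0$. Its second derivative is the variance of $\Delta_{t,i}$ under a reweighted law on the same interval, so it is at most $B^2$. Thus $\psi(\lambda)\le\lambda^2B^2/2$ for $\lambda\ge0$, and successive conditioning gives $\mathbb Ee^{\lambda W}\le e^{M\lambda^2B^2/2}$. For $u>0$, Markov's inequality with $\lambda=u/B^2$ gives
$$\Pr(W/M>u)\le e^{-Mu^2/(2B^2)} .$$
Take $u=B\sqrt{2\ln(1/\delta)/M}$ and apply (5). ∎

## D. Case Study: The Conventions of Section 3.2

The examples below are not used in the proofs. They show that (3) can fail if the conventions of Section 3.2 are changed. In each, the system is fully observed, $T=k=1$, and $\phi$ is the identity.

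**Scale.** Let the observations be i.i.d., equal to $r>0$ with probability $2/3$ and to $0$ otherwise. Let $\mathcal F$ consist of the constants $0$ and $r$. Then $\nu=2r$ and $\mathcal R_1\le r/(2\sqrt M)$, so $4\nu\mathcal R_1\le r^2/5$ when $M=400$. With probability $3^{-M}$ all targets vanish, the learner chooses $0$, and its excess error is $r^2/3$. For fixed $\delta<3^{-M}$ and large $r$, this contradicts (3). The loss must therefore be normalized, or the confidence term scaled as in (2).

**Initialization.** Let $x_1$ be uniform on the standard basis of $\mathbb R^{2M}$, and let all later observations be zero. Suppose $\hat m_1$ is the average of the $M$ training values of $x_1$, as in the pseudocode of Sun et al., and the same trajectories are used to fit $F_1$. Let $\mathcal F$ consist of
$$F(m,x)=x\,\mathbf 1\{\langle m,x\rangle=0\},\qquad G(m,x)=x/2 .$$
Their training errors are $0$ and $1/4$, so the learner chooses $F$. At least half of the basis is unseen, so $L_1(F)-L_1(G)\ge1/4$. But $B=1$, $\nu=2$ and $\mathcal R_1\le1/(4\sqrt M)$, so (3) fails for fixed $\delta$ and large $M$. The independence used in their proof thus cannot be dropped. Computing $\hat m_1$ from separate trajectories provides it.

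**Signs.** Suppose the complexity were defined with one scalar sign $\varepsilon_j$ per example, as $\frac1M\mathbb E\sup_F\|\sum_j\varepsilon_jF(z^j)\|$. In the preceding system, fix $\hat m_1$ and let $\mathcal F$ consist of all projections of $x$ onto sets of coordinates. Projections do not increase norms, so this complexity is at most $1/\sqrt M$. The projection onto the unseen coordinates minimizes the training loss and has error at least $1/2$, while the zero map has error $0$. So (3) fails under this definition as well.
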